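\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\DA}{\mathrm{DA}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[The Digital Annealer on ferromagnets]{Stationary distribution and running times of the Digital Annealer on ferromagnets at every fixed temperature}
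\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the Digital Annealer's Algorithm (DA), without dynamic offset, with the Metropolis dynamics for ferromagnetic Ising models on arbitrary graphs with $n$ vertices. The local interactions are bounded, the fields may have either sign, and the temperature is arbitrary but fixed, so both chains may be exponentially slow. We prove that their worst-case expected hitting times of monotone sets agree up to a constant factor. Their time-averaged mixing times agree up to a factor $O(\log n)$ if the susceptibility $\chi$ is bounded or all couplings exceed a constant times $n^{-2}$, and up to a factor $e^{O(\sqrt n)}$ in general. The stationary distribution of the DA is within $O((1+\chi)/\log n)$ of the Gibbs distribution in total variation, so it is asymptotically Gibbsian outside a set of uniform fields of vanishing measure. On average over the uniform field, the DA and simulated annealing also have asymptotically the same output, for any running time and any schedule in a fixed temperature range, when the schedule is read on a common clock.
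\end{abstract}

\maketitle

\section{Introduction}

Many combinatorial optimization problems amount to minimizing the Hamiltonian of an Ising model \cite{Lucas}. Simulated annealing (SA) \cite{KGV} approaches them by running the Metropolis dynamics at a slowly decreasing temperature, and Hajek \cite{Hajek} determined the schedules for which it converges to the ground states. Fujitsu's Digital Annealer \cite{Aramon} changes the elementary step. It tests all spins at once and flips one of those that pass the test. We refer to this rule as the Digital Annealer's Algorithm (DA). The rule avoids most rejections, but it gives up detailed balance. One would therefore like to know what the DA samples, and whether its running time grows with the size of the problem in the same way as that of SA.

Fukushima-Kimura, Kawamoto, Noda and Sakai \cite{FKNS} proved that Hajek's criterion also governs the DA. They showed in addition that its stationary distribution differs from the Gibbs distribution for every nontrivial ferromagnet without external fields. They asked for a description of this distribution, for estimates of the mixing time, and for a rigorous comparison with SA. Recently, Fukushima-Kimura and Sakai \cite{FS} expressed the stationary distribution in terms of spanning trees, found its zero-temperature limit, and proved that the DA and SA have the same optimal finite-horizon convergence exponent. The asymptotic results of both papers concern a fixed graph and a temperature tending to zero.

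We study the opposite regime, in which the temperature is fixed and the number $n$ of spins grows. A step of the DA then differs from an accepted Metropolis step by a relative error of order $1/n$. Perturbation bounds for Markov chains, such as those in \cite{Mitrophanov}, multiply the error per step by the mixing time. At low temperatures the mixing time can be exponential in $n$, and these bounds give no information. Moreover, errors of this kind can accumulate. For a closely related selection rule on the integers, Rosenthal et al.\ \cite{Rosenthal} gave an example in which a bounded bias per step drives the chain away from the optimum.

In this paper, we address the three questions of \cite{FKNS} for ferromagnets with bounded local interactions, on any graph, with fields of any sign, and at any fixed temperature. This class includes the random-field Ising model. We show that the DA never reaches equilibrium in fewer steps than the Metropolis dynamics, up to a factor $O(\log n)$, and that the two mixing times always have the same exponential growth rate. When the susceptibility is bounded, which is the case for most values of a uniform field, the mixing times agree up to a factor $O(\log n)$ and the DA is an asymptotically exact Gibbs sampler, however slowly it mixes. For most values of the uniform field, we also compare the outputs of annealing runs of arbitrary length. All comparisons count steps and do not concern the speed of the hardware. We do not treat frustrated models at low temperatures.

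The proofs start from a time change that places the whole trajectory of the DA between two Metropolis trajectories whose fields differ by $O(1/n)$. Such a change of field alters the total energy by a bounded amount, which is why the bias cannot accumulate. Monotone couplings of this type go back to Holley \cite{Holley}, and their use for coalescence to Propp and Wilson \cite{PW}. We also borrow the monotonicity of densities started from the top state, which is central in Peres and Winkler \cite{PeWi}, and the principle that mixing times are hitting times of large sets \cite{Oliveira,PS}.

\section{Digital Annealer's Algorithm}\label{sec:DA}

Let $V$ be a set of $n\ge2$ vertices and let $\Omega=\{-1,+1\}^V$. Given a symmetric matrix $J$ with zero diagonal and fields $(h_x)_{x\in V}$, let
\begin{equation}
H(\sigma)=-\frac12\sum_{x,y\in V}J_{x,y}\sigma_x\sigma_y-\sum_{x\in V}h_x\sigma_x .
\end{equation}
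We write $\sigma^x$ for the configuration $\sigma$ with the spin at $x$ reversed, and $\tilde h_x(\sigma)=\sum_yJ_{x,y}\sigma_y+h_x$ for the cavity field. The cost of this flip is $E_x(\sigma)=2\sigma_x\tilde h_x(\sigma)$, and its Metropolis acceptance probability at inverse temperature $\beta$ is
\[
p_x(\sigma)=\min\{1,e^{-\beta E_x(\sigma)}\}.
\]
Let $S$ be the random set that contains each vertex $x$ independently with probability $p_x(\sigma)$. The DA flips a uniformly chosen element of $S$, and does nothing if $S$ is empty. The transition matrices of the two algorithms are thus given by
\begin{equation}
P^{\SA}(\sigma,\sigma^x)=\frac{p_x(\sigma)}{n},\qquad
P^{\DA}(\sigma,\sigma^x)=p_x(\sigma)\,\E\left[\frac1{|S\setminus\{x\}|+1}\right],
\end{equation}
with the remaining mass on the diagonal. Their stationary distributions are the Gibbs distribution $\pi\propto e^{-\beta H}$ and a distribution that we denote by $\pi^{\DA}$.

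\begin{definition}\label{def:regular}
Let $K\ge1$. The triple $(J,h,\beta)$ is a \emph{$K$-regular ferromagnet} if
\[
J_{x,y}\ge0\ \text{ for all }x,y,\qquad \sum_{y}J_{x,y}\le K\ \text{ for all }x,\qquad \frac1K\le\beta\le K,
\]
and $|h_x|\le K$ for at least $n/K$ vertices $x$.
\end{definition}

Since $K$ is arbitrary, this is not a high-temperature condition. Throughout the paper, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. Both algorithms commute with reversing the sign convention at any set of vertices. Our results therefore transfer to all unfrustrated couplings, such as bipartite antiferromagnets, with the order and the field directions changed accordingly.

We order $\Omega$ coordinatewise, and use the words increasing and decreasing in the weak sense. A set is \emph{monotone} if its indicator is increasing or decreasing. Let $d$ be the Hamming distance. For distributions $\mu,\mu'$ on $\Omega$, let $W(\mu,\mu')$ be the minimum of $\E\,d(\xi,\xi')$ over all couplings of $\xi\sim\mu$ and $\xi'\sim\mu'$. The susceptibility is
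\[
\chi=\frac1n\Var_\pi\Big(\sum_{x\in V}\sigma_x\Big).
\]

\begin{theorem}\label{thm:stationary}
For every $K$-regular ferromagnet, we have $c\,\pi(A)\le\pi^{\DA}(A)\le C\,\pi(A)$ for all monotone sets $A$, and
\begin{equation}\label{eq:stationary}
W(\pi^{\DA},\pi)\le C\chi,\qquad \|\pi^{\DA}-\pi\|_{\TV}\le\frac{C(1+\chi)}{\log n}.
\end{equation}
\end{theorem}

The distance $W$ is not normalized. When $\chi$ is bounded, a sample of the DA can thus be turned into an exact Gibbs sample by changing a bounded expected number of spins. Section~\ref{sec:stationary} gives examples.

We turn to running times. For a nonempty set $A$, let $T^{\SA}(A)$ and $T^{\DA}(A)$ be the expected numbers of steps needed to reach $A$ from the worst initial state. Under Definition~\ref{def:regular}, the set $S$ is empty with probability at most $e^{-cn}$. The parity of the number of plus spins therefore alternates for an exponentially long time, at any temperature. To remove this effect we use the time-averaged mixing time. For an irreducible matrix $P$ with stationary distribution $\mu$, it is
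\[
\tmix=\min\Big\{k\ge1:\ \max_{\sigma}\Big\|\frac1k\sum_{j=0}^{k-1}P^j(\sigma,\cdot)-\mu\Big\|_{\TV}\le\frac14\Big\}.
\]

\begin{theorem}\label{thm:times}
There is a constant $C_1=C_1(K)$ such that the following statements hold for every $K$-regular ferromagnet.
\begin{enumerate}[label=(\alph*)]
\item For every nonempty monotone set $A$,
\[
c\,T^{\SA}(A)\le T^{\DA}(A)\le C\,T^{\SA}(A).
\]
\item The mixing times satisfy
\[
\frac{c}{\log n}\le\frac{\tmix^{\DA}}{\tmix^{\SA}}\le C\,e^{C\min\{\chi,\sqrt n\}}\log n .
\]
\item If $J_{x,y}\ge C_1/n^2$ for all distinct $x,y$, then $\tmix^{\DA}\le C\,\tmix^{\SA}\log n$, whatever the value of $\chi$.
\end{enumerate}
\end{theorem}

Part (a) covers the time needed to reverse the magnetization. If all fields are nonnegative, it also covers the time needed to reach the all-plus ground state, or any Hamming ball around it. Part (c) concerns fully connected models, for which the hardware was designed, and it remains valid at criticality and at phase coexistence. Its hypothesis is mild, since adding $C_1/n^2$ to all couplings changes $H$ by at most $C_1/2$.

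To compare annealing runs we need a common clock. When $|S|$ spins are ready to flip, a sequential search finds one after about $1/|S|$ sweeps, a sweep being $n$ steps. In the spirit of Bortz, Kalos and Lebowitz \cite{BKL}, we give a step of the DA the mean duration
\begin{equation}\label{eq:w}
w(\sigma)=\E\left[\frac{1}{\max\{|S|,1\}}\right].
\end{equation}
A \emph{schedule} is a piecewise continuous function $\beta:[0,\infty)\to[1/K,K]$, not necessarily monotone. Let $(X_t)$ be the continuous-time chain that makes steps of $P^{\SA}$ at rate $n$. Let $(Y_t)$ be the chain that makes steps of $P^{\DA}$ at rate $1/w(Y_t)$. Both use the inverse temperature $\beta(t)$ at time $t$. We will see that $cn\le1/w\le n$, so the two chains make comparable numbers of steps.

Fix a schedule and an initial distribution $\mu_0$. For $g\in\mathbb R^V$, let $\mu^{\SA}_{t,g}$ and $\mu^{\DA}_{t,g}$ be the laws of $X_t$ and $Y_t$ when the fields are $h+g$. Neither the schedule nor $\mu_0$ is allowed to depend on $g$. We identify a real number $s$ with the constant vector $(s,\dots,s)$.

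\begin{theorem}\label{thm:annealing}
Let $J$ and $h$ be as in Definition~\ref{def:regular}. For every schedule, every $\mu_0$ and every $t\ge0$,
\begin{equation}\label{eq:annealing}
\int_{-1}^1W(\mu^{\DA}_{t,s},\mu^{\SA}_{t,s})\,ds\le C,\qquad
\int_{-1}^1\|\mu^{\DA}_{t,s}-\mu^{\SA}_{t,s}\|_{\TV}\,ds\le\frac{C}{\log n}.
\end{equation}
Moreover, if $g$ has independent centered Gaussian entries of standard deviation $\kappa\in[1/K,K]$, then
\begin{equation}\label{eq:rfim}
\E\,W(\mu^{\DA}_{t,g},\mu^{\SA}_{t,g})\le C\sqrt n .
\end{equation}
\end{theorem}

The constants do not depend on $t$, which may be exponentially large. The bound \eqref{eq:rfim} involves no average over a uniform field, so it applies to the random-field Ising model also at its phase transitions.

The theorem has a consequence for schedules indexed by steps. Let $\beta_1,\dots,\beta_r\in[1/K,K]$ and $k=(k_1,\dots,k_r)\in(0,\infty)^r$. Start from $\mu_0$ with fields $h+s$, and run either algorithm at $\beta_1,\dots,\beta_r$ in turn. The numbers of steps in the $r$ stages are independent geometric variables on $\{0,1,\dots\}$ with means $k_1,\dots,k_r$. Denote the output laws by $\rho^{\SA}_{k,s}$ and $\rho^{\DA}_{k,s}$.

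\begin{corollary}\label{cor:steps}
Let $J$ and $h$ be as in Definition~\ref{def:regular}. There are a constant $a=a(K)\in(0,1]$ and a function $\varepsilon\ge0$ with $\int_{-1}^1\varepsilon(s)\,ds\le C/\log n$ such that
\[
a^r\big(\rho^{\SA}_{k,s}(A)-\varepsilon(s)\big)\le\rho^{\DA}_{k,s}(A)\le a^{-r}\big(\rho^{\SA}_{k/a,s}(A)+\varepsilon(s)\big)
\]
for all $s\in[-1,1]$ and all $A\subseteq\Omega$.
\end{corollary}

Thus, for a bounded number of stages and for most $s$, any target that one algorithm attains with probability bounded away from zero is also attained by the other, at a comparable cost.

\section{Comparison with the Metropolis dynamics}\label{sec:comparison}

From now on, the model is a $K$-regular ferromagnet. In this section, $\beta$ may follow a schedule. The expected size of $S$ satisfies
\begin{equation}\label{eq:Lambda}
\Lambda(\sigma):=\sum_xp_x(\sigma)\ge \frac nK\,e^{-4K^2}.
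\end{equation}
The chain $X$ flips the spin at $x$ at rate $p_x$, and the chain $Y$ does so at rate $q_x(\sigma)=P^{\DA}(\sigma,\sigma^x)/w(\sigma)$. The particular choice \eqref{eq:w} makes these rates exactly equal for all downhill moves.

\begin{prop}\label{prop:rates}
We have
\begin{equation}\label{eq:rates}
q_x=\frac{p_x}{1+(1-p_x)\theta_x},
\end{equation}
where $\theta_x\ge0$ and $\Lambda\theta_x$ is bounded by an absolute constant. In particular, $\theta_x\le C/n$. Furthermore, $1/n\le w\le C/n$, and for all $\sigma$, $x$ and $y$,
\begin{equation}\label{eq:lip}
|w(\sigma)-w(\sigma^y)|\le \frac C{n^2},\qquad|\theta_x(\sigma)-\theta_x(\sigma^y)|\le\frac C{n^2}.
\end{equation}
\end{prop}

\begin{proof}
Let $N_x=|S\setminus\{x\}|$, $\phi(j)=1/(j+1)$ and $\psi(j)=1/\max\{j,1\}-1/(j+1)$. Conditioning on whether $x\in S$ gives
\[
w=\E\phi(N_x)+(1-p_x)\E\psi(N_x).
\]
Since $P^{\DA}(\sigma,\sigma^x)=p_x\E\phi(N_x)$, equation \eqref{eq:rates} holds with $\theta_x=\E\psi(N_x)/\E\phi(N_x)$.

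If $N$ is a sum of independent Bernoulli variables with $\E N=\lambda>0$, then $\E(1-u)^N\le e^{-\lambda u}$ for $u\in[0,1]$. Hence
\[
\E\frac1{(N+1)\cdots(N+r)}=\frac1{(r-1)!}\int_0^1u^{r-1}\,\E(1-u)^N\,du\le\lambda^{-r}.
\]
For $r\le3$, it follows that $\E(N+1)^{-r}$ is at most an absolute constant times $(1+\lambda)^{-r}$. Jensen's inequality gives $\E\phi(N)\ge1/(1+\lambda)$. As $0\le\psi(j)\le2(j+1)^{-2}$ and $1+\E N_x\ge\Lambda$, these estimates and \eqref{eq:Lambda} prove the stated bounds on $\theta_x$ and $w$.

To prove \eqref{eq:lip}, regard $w$ and $\theta_x$ as functions of the vector $p=(p_z)_{z\in V}$. If $z$ contributes to the sum $N$, then $\partial_{p_z}\E f(N)=\E[f(N'+1)-f(N')]$, where $N'$ omits the contribution of $z$. The increments of $\phi$ and $\psi$ at $j$ are $O((j+1)^{-2})$ and $O((j+1)^{-3})$, respectively. On the convex set where \eqref{eq:Lambda} holds, we therefore have $|\partial_{p_z}w|\le C/n^2$ and
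\[
|\partial_{p_z}\theta_x|\le\frac{|\partial_{p_z}\E\psi(N_x)|}{\E\phi(N_x)}+\theta_x\frac{|\partial_{p_z}\E\phi(N_x)|}{\E\phi(N_x)}\le\frac C{n^2}.
\]
Finally, $u\mapsto\min\{1,e^u\}$ is $1$-Lipschitz, so $\sum_z|p_z(\sigma)-p_z(\sigma^y)|\le1+4\beta\sum_zJ_{z,y}\le C$.
\end{proof}

For $s\in\mathbb R$, let $X^s$ be the continuous-time Metropolis chain with fields $h+s$, so that $X^0=X$. Its flip rates are
\[
p^s_x(\sigma)=\min\{1,\exp(-2\beta\sigma_x(\tilde h_x(\sigma)+s))\}.
\]
We construct all chains on one probability space. Each vertex carries two independent rate-one Poisson processes, of \emph{up marks} and \emph{down marks}, and each mark has an independent uniform label in $[0,1]$. At an up mark, a minus spin flips if the label is at most its current flip rate. At a down mark, a plus spin does the same.

We say that a chain $Z$ \emph{stays below} a chain $Z'$ if $Z_{t_0}\le Z'_{t_0}$ implies $Z_t\le Z'_t$ for all $t\ge t_0$. A chain is \emph{attractive} if any copy of it stays below any other copy. By Proposition~\ref{prop:rates}, we can fix
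\[
\eta=C_0/n,\qquad\text{with $C_0=C_0(K)$ such that }\theta_x\le2\beta\eta\text{ always holds.}
\]

\begin{prop}\label{prop:sandwich}
If $s\le s'$, then $X^s$ stays below $X^{s'}$. The chain $X^{-\eta}$ stays below $Y$, and $Y$ stays below $X^{\eta}$. If $J_{x,y}\ge C_1/n^2$ for all distinct $x,y$, with $C_1=C_1(K)$ sufficiently large, then $Y$ is attractive.
\end{prop}

\begin{proof}
For $Z$ to stay below $Z'$, it suffices to check the following whenever $\sigma\le\tau$ and $\sigma_x=\tau_x$. The rate at $x$ of $Z$ in state $\sigma$ must be at most that of $Z'$ in state $\tau$ if the common spin is $-1$, and at least that rate if it is $+1$. This holds for $X^s$ and $X^{s'}$ because $\tilde h_x$ is increasing.

By \eqref{eq:rates}, we have $q_x=1$ when $E_x\le0$, and $e^{-2\beta\eta}p_x\le q_x\le p_x$ in all cases. Therefore,
\[
\min\{1,e^{-\beta E_x-2\beta\eta}\}\le q_x\le\min\{1,e^{-\beta E_x+2\beta\eta}\}.
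\]
This says that $q_x(\sigma)$ lies between $p_x^{-\eta}(\sigma)$ and $p_x^{\eta}(\sigma)$, which gives the second assertion.

For the last assertion, it suffices to show that $q_x(\sigma^y)\ge q_x(\sigma)$ whenever $y\ne x$ and $\sigma_y=\sigma_x$. In this case, $E_x(\sigma^y)=E_x(\sigma)-4J_{x,y}$. If $E_x(\sigma^y)\le0$, then $q_x(\sigma^y)=1$ and we are done. Otherwise $p_x(\sigma^y)=e^{4\beta J_{x,y}}p_x(\sigma)$. By \eqref{eq:lip}, the denominator in \eqref{eq:rates}, which is at least $1$, increases by at most $C/n^2$ from $\sigma$ to $\sigma^y$. Hence $q_x(\sigma^y)\ge e^{4\beta J_{x,y}-C/n^2}q_x(\sigma)\ge q_x(\sigma)$.
\end{proof}

Let $m(\sigma)$ be the number of plus spins of $\sigma$. If $\sigma\le\tau$, then $d(\sigma,\tau)=m(\tau)-m(\sigma)$, so Proposition~\ref{prop:sandwich} controls Hamming distances. Two more facts are needed to pass to total variation.

\begin{lemma}\label{lem:short}
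If $X$ and $Y$ start from the same state, their laws on a time interval of length $T$ are within $C\sqrt{T/n}$ in total variation.
\end{lemma}

\begin{proof}
The relative entropy of the path law of $Y$ with respect to that of $X$ is
\[
\E\int\sum_x\Big(q_x\log\frac{q_x}{p_x}-q_x+p_x\Big)(Y_t)\,dt .
\]
Since $u\log u-u+1\le(u-1)^2$, each summand is at most $\theta_x^2\le C/n^2$. The relative entropy is thus at most $CT/n$, and Pinsker's inequality applies.
\end{proof}

\begin{lemma}\label{lem:small}
Let $-\eta\le s\le s'\le\eta$ and $r\ge0$. Suppose that at some time $X^s$ and $X^{s'}$ are in states $\sigma\le\tau$ with $d(\sigma,\tau)\le r$. Then they agree one unit of time later with probability at least $e^{-C(r+1)}$.
\end{lemma}

\begin{proof}
Let $D$ be the number of disagreements. A disagreement at $x$ disappears at rate $\min\{1,e^u\}+\min\{1,e^{-u'}\}$, where $u=2\beta(\tilde h_x(X^s)+s)$ and $u'=2\beta(\tilde h_x(X^{s'})+s')$. Since $0\le u'-u\le C$, this rate is at least $c$. New disagreements appear at total rate at most
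\[
2\beta\sum_x\big(\tilde h_x(X^{s'})-\tilde h_x(X^s)+s'-s\big)\le2\beta(2KD+2n\eta)\le C(D+1).
\]
So $D$ is stochastically dominated by a population in which each individual dies at rate $c$ and gives birth at rate $C$, with immigration at rate $C$. With probability at least $e^{-C}\big(e^{-C}(1-e^{-c})\big)^r$, there is no birth or immigration for one unit of time and all initial individuals die.
\end{proof}

\begin{prop}\label{prop:TV}
Suppose that $X_0$ and $Y_0$ both lie above $X^{-\eta}_0$ and below $X^\eta_0$, and let
\[
\Delta(t)=\E\,m(X^\eta_t)-\E\,m(X^{-\eta}_t).
\]
Then $\E\,d(X_t,Y_t)\le\Delta(t)$ for all $t$. If $t\ge T:=\lceil\sqrt n\rceil$, then the total variation distance between the laws of $X_t$ and $Y_t$ is at most
\[
\frac{C}{\log n}\Big(1+\frac1T\sum_{j=0}^{T-1}\Delta(t-T+j)\Big).
\]
\end{prop}

\begin{proof}
The first claim follows from Proposition~\ref{prop:sandwich}. For the second, start three further copies $Z^-,Z,Z^+$ of the unshifted Metropolis chain at time $t_0=t-T$, from the states $X^{-\eta}_{t_0},Y_{t_0},X^\eta_{t_0}$, respectively. By Lemma~\ref{lem:short}, the laws of $Z_t$ and $Y_t$ are within $Cn^{-1/4}$.

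From time $t_0$ on, both $Z$ and $X$ lie between $Z^-$ and $Z^+$, which in turn lie between $X^{-\eta}$ and $X^\eta$. Hence $D_j=d(Z^-_{t_0+j},Z^+_{t_0+j})$ satisfies $\E D_j\le\Delta(t_0+j)$, and $\PP(Z_t\ne X_t)\le\PP(D_T>0)$.

Once $Z^-$ and $Z^+$ meet, they stay together. The events $\{0<D_j\le r,\ D_{j+1}=0\}$ are therefore disjoint, and Lemma~\ref{lem:small} gives $\sum_j\PP(0<D_j\le r)\le e^{C(r+1)}$. By Markov's inequality,
\[
\PP(D_T>0)\le\frac1T\sum_{j=0}^{T-1}\PP(D_j>0)\le\frac{e^{C(r+1)}}{T}+\frac1{rT}\sum_{j=0}^{T-1}\Delta(t_0+j).
\]
We conclude by choosing $r=c\log n$ such that the first term is at most $Cn^{-1/4}$.
\end{proof}

\section{Stationary distributions}\label{sec:stationary}

In this section and the next, $\beta$ is constant. The stationary distribution of $X^s$ is $\pi^s\propto e^{2\beta sm}\pi$. Since $0\le m\le n$ and $\eta=C_0/n$,
\begin{equation}\label{eq:tilt}
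c\,\pi\le\pi^s\le C\,\pi\qquad\text{for }|s|\le\eta .
\end{equation}
In this range, $\frac d{ds}\pi^s(m)=2\beta\Var_{\pi^s}(m)\le C\Var_\pi(m)$. As $\Var_\pi(m)=n\chi/4$, we obtain
\begin{equation}\label{eq:gap}
\pi^\eta(m)-\pi^{-\eta}(m)\le C\chi .
\end{equation}
The generator of $Y$ is $w^{-1}(P^{\DA}-I)$, so its stationary distribution is $\nu\propto w\,\pi^{\DA}$.

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Start $X^{-\eta},X,Y,X^\eta$ from a common state and let $t\to\infty$ along a subsequence on which their joint law converges. We obtain a coupling $(\xi^-,\xi,\zeta,\xi^+)$ of $\pi^{-\eta},\pi,\nu,\pi^\eta$ in which $\xi$ and $\zeta$ lie between $\xi^-$ and $\xi^+$. For a monotone set $A$, the number $\nu(A)$ thus lies between $\pi^{-\eta}(A)$ and $\pi^\eta(A)$. Together with \eqref{eq:tilt} and $1\le nw\le C$, this proves the first assertion.

Now use this coupling as the initial condition in Proposition~\ref{prop:TV}. By \eqref{eq:gap}, we have $\Delta(t)\le C\chi$ for all $t$. Hence
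\begin{equation}\label{eq:nu}
W(\nu,\pi)\le\E\,d(\xi,\zeta)\le C\chi,\qquad\|\nu-\pi\|_{\TV}\le\frac{C(1+\chi)}{\log n}.
\end{equation}

It remains to remove the weight $w$. Let $f$ be $1$-Lipschitz for $d$. Then $m+f$ and $m-f$ are increasing, so their covariance under $\pi$ is nonnegative by the FKG inequality \cite{FKG}. This gives $\Var_\pi(f)\le\Var_\pi(m)$, an argument due to Newman \cite{Newman}. Since $d\le n$, it follows that
\[
\Var_\nu(f)\le2\Var_\pi(f)+2\,\E\,d(\xi,\zeta)^2\le Cn\chi .
\]
By Proposition~\ref{prop:rates}, the function $1/w$ is $C$-Lipschitz and at least $cn$. For every function $f$, we therefore have
\[
|\pi^{\DA}(f)-\nu(f)|=\frac{|\Cov_\nu(f,1/w)|}{\nu(1/w)}\le C\sqrt{\frac{\chi}{n}\Var_\nu(f)} .
\]
Taking $f$ to be $1$-Lipschitz gives $W(\pi^{\DA},\nu)\le C\chi$, by Kantorovich duality. Taking $f$ to be an indicator gives $\|\pi^{\DA}-\nu\|_{\TV}\le C\sqrt{\chi/n}$. With \eqref{eq:nu}, this proves \eqref{eq:stationary}.
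\end{proof}

\begin{example}
Take any $K$-regular ferromagnet, and let $\chi(s)$ be the susceptibility with fields $h+s$. The derivative of the mean magnetization per vertex is $\beta\chi(s)$, so $\int\chi(s)\,ds\le2/\beta$. Thus $\chi(s)\le R$ outside a set of measure at most $2K/R$. In particular, $\|\pi^{\DA}-\pi\|_{\TV}\le C/\sqrt{\log n}$ for all $s\in[-1,1]$ outside a set of measure at most $C/\sqrt{\log n}$.
\end{example}

The next two examples use the GHS inequality \cite{GHS}. It states that, when all fields are nonnegative, each covariance $\Cov_\pi(\sigma_x,\sigma_y)$ is a decreasing function of the fields.

\begin{example}
Suppose that $h_x\ge h_0>0$ for all $x$. With fields $\lambda h$, the mean of $\sigma_x$ is a concave function of $\lambda\ge0$ that vanishes at $0$. Its derivative at $\lambda=1$, which is $\beta\sum_yh_y\Cov_\pi(\sigma_x,\sigma_y)$, is therefore at most $1$. The covariances are nonnegative, so $\chi\le1/(\beta h_0)$. For fixed $K$ and $h_0$, the DA is thus asymptotically Gibbsian on every sequence of graphs, and its mixing time is that of the Metropolis dynamics up to a factor $O(\log n)$.
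\end{example}

\begin{example}
Consider the nearest-neighbor model on a cube in a lattice $\mathbb Z^\ell$, $\ell\ge2$, with plus boundary condition and no other field. By the GHS inequality, its covariances are at most those of the infinite-volume plus state. These decay exponentially for every $\beta\ne\beta_c$; see \cite{DGR} and the references there. Hence $\chi$ is bounded, and the conclusions of the previous example hold at every noncritical temperature.

At $\beta_c$, the covariances of the plus state still tend to zero with the distance, so $\chi=o(n)$. Then $W(\pi^{\DA},\pi)=o(\sqrt{n\chi})$, which is negligible on the scale of the fluctuations of the magnetization. After centering and scaling by its Gibbs mean and standard deviation, the critical magnetization has the same limit laws under $\pi^{\DA}$ as under $\pi$.
\end{example}

\section{Proof of Theorem \ref{thm:times}}\label{sec:times}

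We write $\oplus$ and $\ominus$ for the all-plus and all-minus states, and $\tau_A$ for the hitting time of $A$. Let $\mathcal T^s(A)$ be the maximum over initial states of the expectation of $\tau_A$ for $X^s$. The following estimate shows that a field of order $1/n$ changes this quantity by a bounded factor, however large it is.

\begin{prop}\label{prop:hitting}
For every nonempty monotone set $A$ and all $s,s'\in\mathbb R$,
\[
\mathcal T^{s'}(A)\le e^{4\beta n|s'-s|}\,\mathcal T^s(A).
\]
\end{prop}

\begin{proof}
By reversing all spins and fields if necessary, we may assume that $A$ is decreasing. We may also assume that $A\ne\Omega$. Let $L$ be the generator of $X^s$ and let $v(\sigma)=\E_\sigma\tau_A$. Then $v=0$ on $A$ and $Lv=-1$ outside $A$. By attractiveness, $v$ is increasing, so $\mathcal T^s(A)=v(\oplus)$. Define
\[
G(\sigma)=\frac1{\pi^s(\sigma)}\,\E_\oplus\int_0^{\tau_A}\indic\{X^s_t=\sigma\}\,dt
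=\frac1{\pi^s(\oplus)}\,\E_\sigma\int_0^{\tau_A}\indic\{X^s_t=\oplus\}\,dt ,
\]
where the second equality is reversibility. The first expression gives $\pi^s(G)=v(\oplus)$ and $G=0$ on $A$. The second shows that $G$ is increasing. Indeed, a higher copy of the chain reaches $A$ no earlier than a lower copy, and is at $\oplus$ whenever the lower copy is.

The rates, and hence $v$, are continuous in $s$ and smooth outside a finite set. Let a dot denote the derivative in $s$. Then $\dot v=0$ on $A$ and $L\dot v=-\dot Lv$ outside $A$, so
\[
\dot v(\oplus)=\pi^s(G\,\dot Lv).
\]
For an edge $e$ of the hypercube with endpoints $e^-\le e^+$, write $\nabla_ef=f(e^+)-f(e^-)$ and $Q_e=\pi^s(e^-)L(e^-,e^+)=\pi^s(e^+)L(e^+,e^-)$. Since $|\dot p^s_x|\le2\beta p^s_x$, and since $v$ and $G$ are increasing,
\[
|\dot v(\oplus)|\le2\beta\sum_eQ_e\big(G(e^-)+G(e^+)\big)\nabla_ev\le4\beta\sum_eQ_e\,G(e^+)\nabla_ev .
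\]
Moreover, $\nabla_e(mG)=G(e^+)+m(e^-)\nabla_eG\ge G(e^+)$. Summation by parts now gives
\[
\sum_eQ_e\,G(e^+)\nabla_ev\le\sum_eQ_e\nabla_e(mG)\nabla_ev=-\pi^s(mG\,Lv)=\pi^s(mG)\le n\,v(\oplus).
\]
Thus $|\frac d{ds}\log\mathcal T^s(A)|\le4\beta n$ outside a finite set, and we integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:times}(a)]
By Proposition~\ref{prop:sandwich}, the worst-case expectation of $\tau_A$ for $Y$ lies between $\mathcal T^{-\eta}(A)$ and $\mathcal T^\eta(A)$. By Proposition~\ref{prop:hitting}, both are within a constant factor of $\mathcal T^0(A)=T^{\SA}(A)/n$. The expected number of steps that $Y$ makes up to time $\tau_A$ is $\E\int_0^{\tau_A}w(Y_t)^{-1}dt$, which lies between $cn\,\E\tau_A$ and $n\,\E\tau_A$.
\end{proof}

We will compare both mixing times with
\[
T_*=\max\{T^{\SA}(A):\ A\text{ is monotone and }\pi(A)\ge1/2\}.
\]
One of the two sets $\{\sigma_x=\pm1\}$ is admissible here, so $T_*\ge n$. By what we have just proved, there is $b=CT_*/n\ge1$ such that $Y$ and all $X^s$ with $|s|\le\eta$ reach every admissible set in expected time at most $b/4$. Let $U_j$ be a sum of $j$ independent exponential variables of mean $b$, independent of the marks. We write $\osc f=\max f-\min f$.

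\begin{lemma}\label{lem:contraction}
Let $Z=X^s$ with $|s|\le\eta$, or let $Z=Y$ if $Y$ is attractive. For every increasing function $f$, the function $\sigma\mapsto\E_\sigma f(Z_{U_j})$ has oscillation at most $2^{-j}\osc f$. In particular, it is within $2^{-j}\osc f$ of the stationary mean of $f$.
\end{lemma}

\begin{proof}
Assume that $0\le f\le1$, and let $u(\sigma)=\E_\sigma f(Z_{U_1})$. This function is increasing, by attractiveness. If $\alpha$ is a median of $u$ under $\pi$, then $A=\{u\le\alpha\}$ is admissible. The strong Markov property and the lack of memory of $U_1$ give
\[
u(\sigma)\le\alpha+\PP_\sigma(U_1<\tau_A)\le\alpha+\frac{\E_\sigma\tau_A}{b}\le\alpha+\frac14 .
\]
The set $\{u\ge\alpha\}$ gives $u\ge\alpha-1/4$ in the same way. Hence $\osc u\le1/2$, and we can iterate because $u$ is increasing.
\end{proof}

The next lemma is standard. Its second part is a form of the shift-coupling inequality \cite{AT}.

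\begin{lemma}\label{lem:standard}
Consider either of the two algorithms, and let $Z\in\{X,Y\}$ be its continuous-time version.
\begin{enumerate}[label=(\roman*)]
\item A set of stationary probability at least $\alpha$ is reached from any state in an expected number of steps at most $C_\alpha\tmix$, where $C_\alpha$ depends only on $\alpha$.
\item Let $U$ be a random time, independent of the marks, with $\E U\ge1$. Suppose that with probability at least $q$ the copies of $Z$ started from all states agree at time $U$. Then $\tmix\le 9n\,\E U/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k=\tmix$ and $\bar P=k^{-1}\sum_{j<k}P^j$. Any two rows of $\bar P$ are within $1/2$ in total variation, so the rows of $\bar P^r$ are within $2^{-r}$ of stationarity. If $2^{-r}\le\alpha/2$, the set is thus visited within $rk$ steps with probability at least $\alpha/2$, from any state.

(ii) By repeating independent attempts and using Wald's identity, any two copies meet in expected time at most $\E U/q$. Let $N$ and $N'$ be the numbers of steps they make before meeting, including the steps at which nothing moves. Steps occur at rate at most $n$, so $\E(N+N')\le2n\,\E U/q$. After meeting, we let the copies make the same steps. Their numbers of visits to any set during the first $k$ steps then differ by at most $\max\{N,N'\}$. The two time-averaged laws are therefore within $2n\,\E U/(qk)$, and we take $k=\lceil8n\,\E U/q\rceil$.
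\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:times}(b) and (c)]
By Theorem~\ref{thm:stationary}, every admissible set has $\pi^{\DA}$-probability at least $c$. Lemma~\ref{lem:standard}(i) and part (a) give
\begin{equation}\label{eq:lower}
\tmix^{\SA}\ge c\,T_*,\qquad\tmix^{\DA}\ge c\,T_* .
\end{equation}

Let $j=\lceil\log_2(2n)\rceil$, and apply Lemma~\ref{lem:contraction} to $X$ with $f=m$. At time $U_j$, the copies started from $\oplus$ and $\ominus$ are at expected distance at most $1/2$. All other copies lie between them, so all copies agree with probability at least $1/2$. Lemma~\ref{lem:standard}(ii) yields
\[
\tmix^{\SA}\le C\,T_*\log n .
\]
With \eqref{eq:lower}, this proves the lower bound in (b). Under the hypothesis of (c), the chain $Y$ is attractive by Proposition~\ref{prop:sandwich}. The same argument then gives $\tmix^{\DA}\le C\,T_*\log n$, and (c) follows from \eqref{eq:lower}.

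In general, start $X^\eta$ from $\oplus$ and $X^{-\eta}$ from $\ominus$. All copies of $Y$ lie between these two chains. Let $\xi^\pm=X^{\pm\eta}_{U_j}$ and $D=m(\xi^+)-m(\xi^-)$. With $j$ as above, Lemma~\ref{lem:contraction} and \eqref{eq:gap} give $\E D\le C\chi+1$. By Markov's inequality and Lemma~\ref{lem:small}, the two chains agree at time $U_j+1$ with probability at least $e^{-C(1+\chi)}$. Therefore,
\begin{equation}\label{eq:upperchi}
\tmix^{\DA}\le Ce^{C\chi}\,T_*\log n .
\end{equation}

For the remaining bound, we give more weight to high magnetizations. By \eqref{eq:tilt}, there is a constant $B$ with $\pi^\eta\le B\pi^{-\eta}$. Let
\[
\lambda=\log(4B+4),\qquad f=e^{\lambda m/\sqrt n},\qquad z=\pi^{-\eta}(f)\ge1 .
\]
This time, choose $j\le C\sqrt n$ with $2^{-j}e^{\lambda\sqrt n}\le1/2$, and define $\xi^\pm$ and $D$ accordingly. Lemma~\ref{lem:contraction} gives $\E f(\xi^-)\ge z/2$ and $\E f(\xi^+)\le(B+1)z$. On the event $\{D>\sqrt n\}$ we have $f(\xi^-)\le e^{-\lambda}f(\xi^+)$, so
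\[
\frac z2\le\E f(\xi^-)\le\frac z4+e^{\lambda\sqrt n}\,\PP(D\le\sqrt n).
\]
Thus $\PP(D\le\sqrt n)\ge e^{-\lambda\sqrt n}/4$. Lemmas~\ref{lem:small} and~\ref{lem:standard}(ii) now give $\tmix^{\DA}\le e^{C\sqrt n}\,T_*$. Together with \eqref{eq:lower} and \eqref{eq:upperchi}, this completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:annealing}}\label{sec:annealing}

Out of equilibrium, the response of the magnetization to a field is no longer given by $\chi$. It is still nonnegative and its integral is bounded, which is all that we need.

\begin{proof}[Proof of Theorem~\ref{thm:annealing}]
We apply Section~\ref{sec:comparison} with $2K$ in place of $K$, and choose $\eta$ accordingly. This covers the fields $h+s$ for all $s\in[-1,1]$. Let $F_t(g)=\mu^{\SA}_{t,g}(m)\in[0,n]$. For every $g$, the function $s\mapsto F_t(g+s)$ is increasing, by the first assertion of Proposition~\ref{prop:sandwich}, which uses only $J\ge0$.

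Start all chains from the same sample of $\mu_0$. For the model with fields $h+s$, the function $\Delta$ of Proposition~\ref{prop:TV} is $\Delta_s(t)=F_t(s+\eta)-F_t(s-\eta)$. For every $t$,
\[
\int_{-1}^1\Delta_s(t)\,ds=\int_{1-\eta}^{1+\eta}F_t(s)\,ds-\int_{-1-\eta}^{-1+\eta}F_t(s)\,ds\le2\eta n\le C .
\]
Integrating the two bounds of Proposition~\ref{prop:TV} proves \eqref{eq:annealing}, except for the total variation bound at times $t<\lceil\sqrt n\rceil$. That case follows from Lemma~\ref{lem:short}.

For \eqref{eq:rfim}, we absorb the shift of the field into the disorder, as in the Schwartz--Soffer inequality \cite{SS}. With probability at least $1-e^{-cn}$, at least half of the vertices with $|h_x|\le K$ also have $|g_x|\le K$. The model with fields $h+g$ is then $2K$-regular. Since $W\le n$ in all cases, Proposition~\ref{prop:TV} gives
\[
\E\,W(\mu^{\DA}_{t,g},\mu^{\SA}_{t,g})\le\E F_t(g+\eta)-\E F_t(g-\eta)+ne^{-cn}.
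\]
By Pinsker's inequality, the laws of $g+\eta$ and $g-\eta$ are within $\eta\sqrt n/\kappa$ in total variation. As $0\le F_t\le n$, the right-hand side is at most $C\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
Choose $a$ such that $an\le1/w\le n$ for all the models involved. A geometric number of steps of a matrix $P$, with mean $k_i$, has transition matrix $(I+k_i(I-P))^{-1}$. For $P^{\SA}$, this is the law of $X$ at an independent exponential time of mean $k_i/n$. For $P^{\DA}$, the Feynman--Kac formula expresses its $(\sigma,\tau)$ entry as
\[
\E_\sigma\int_0^\infty\exp\Big(-\int_0^t\frac{du}{k_iw(Y_u)}\Big)\frac{\indic\{Y_t=\tau\}}{k_iw(\tau)}\,dt .
\]
This quantity lies between
\[
a\int_0^\infty\frac n{k_i}e^{-nt/k_i}\,\PP_\sigma(Y_t=\tau)\,dt
\qquad\text{and}\qquad
\frac1a\int_0^\infty\frac{an}{k_i}e^{-ant/k_i}\,\PP_\sigma(Y_t=\tau)\,dt .
\]
Multiply these matrix inequalities over the $r$ stages. The resulting bounds are $a^r$ and $a^{-r}$ times the output laws of $Y$ under two random schedules. The stages of these schedules have independent exponential durations, with means $k_i/n$ and $k_i/(an)$, respectively, and do not depend on $s$ or on the marks. Under the same schedules, $X$ has output laws $\rho^{\SA}_{k,s}$ and $\rho^{\SA}_{k/a,s}$. Let $\varepsilon(s)$ be the sum, over the two schedules, of the total variation distances between the outputs of $X$ and $Y$. Applying \eqref{eq:annealing} conditionally on the durations gives $\int_{-1}^1\varepsilon(s)\,ds\le C/\log n$.
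\end{proof}

\section{Concluding remarks}

The size of the bias is governed by the expected number $\Lambda$ of eligible spins. By Proposition~\ref{prop:rates}, the comparison with $X^{\pm\eta}$ holds for any ferromagnet once $\eta$ is an absolute constant times $\max 1/(\beta\Lambda)$. Here the maximum runs over all states, times and fields under consideration. The first integral in \eqref{eq:annealing} is then at most $2\eta n$. In this averaged sense, the two algorithms agree on all but $o(n)$ spins whenever $\min\beta\Lambda\to\infty$. For bounded interactions and fields, this allows $\beta$ to grow up to a small multiple of $\log n$.

Lemma~\ref{lem:short} uses only $\Lambda\ge cn$, and not the signs of the couplings. Suppose that $\Lambda\ge cn$, and that from every initial state $X_T$ is within $1/8$ of $\pi$ in total variation, where $T\ge1$ and $T/n$ is sufficiently small. Then any two copies of $Y$ can be coupled to agree at time $T$ with probability at least $1/2$. The proof of Lemma~\ref{lem:standard}(ii) gives $\tmix^{\DA}=O(nT)$. This yields the bound $O(n\log n)$ also for frustrated models, whenever the Metropolis dynamics mixes in $O(\log n)$ sweeps. Our results at exponential times, on the other hand, rely on monotonicity, and they do not cover the low-temperature spin glasses benchmarked in \cite{Aramon}.

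Some questions remain even for ferromagnets. We have not proved convergence in total variation when $\chi$ is of order $\log n$ or larger, as typically happens at criticality and at phase coexistence. We expect that $\chi=o(n)$ suffices, and we do not claim that the rate $1/\log n$ is sharp. We also do not know whether Theorem~\ref{thm:times}(c) holds without the lower bound on the couplings, or whether Corollary~\ref{cor:steps} extends to arbitrary deterministic schedules indexed by steps.

\end{document}
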